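# Persistent Corrections, Fewer Rounds: Optimal Acceleration of AI Agent Collaboration under a Witness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ilin and Richtárik (2026) model a team of $m$ agents as block search on a finite domain with an exact verifier. With exact corrections, their protocol reduces the gap by a factor $e^{1-\Lambda}$ in $O(\kappa\Lambda/\mu)$ rounds. Here $\mu$ is an error-bound constant and $\kappa$ is the number of colors of the dependency graph, which is $m$ on fully coupled tasks. They leave open whether corrections can give ProxSkip-type acceleration.

We show that they can under a *witness bound*, a strengthening of their error bound that resembles star convexity. Each agent remembers which candidates would have helped at earlier solutions and uses this memory to submit, on average, one spare proposal per round. The coordinator checks the spares in sequence. With $d$-bit blocks, agents of constant quality and a known optimal value, the expected number of rounds is $O(\sqrt{md\Lambda/\mu}+\Lambda/\mu)$, for any coupling and down to a floor set by the correction error.

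For exact agents, an optimal solution as witness, polynomially large message budgets $B$ and $d\geq9\log_2B$, we determine the optimal number of rounds among all protocols up to constants. For sums of nonnegative terms of bounded arity, a variant with exact corrections has a rate that depends on neither $m$ nor $\kappa$.

## 1 Introduction

A team of large language model (LLM) agents works in rounds. Each agent revises its own part of a shared solution, a verifier scores the revisions, and a coordinator decides which to keep. Waiting for the agents is slow, so the number of rounds largely determines how soon the team finishes.

Coupling limits what a round can achieve. Once one revision is accepted, the others refer to a solution that no longer exists, and they may now be harmful. Ilin and Richtárik (2026) prove a linear rate proportional to $1/\kappa$. If all parts interact, then $\kappa=m$, and this guarantee is no better than that of asking one random agent per round.

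In federated learning, ProxSkip uses a persistent control variate to replace the number of rounds by roughly its square root. Ilin and Richtárik ask whether corrections can do the same for discrete search. The usual tools are unavailable there, since routes and programs cannot be averaged or extrapolated.

We use memory instead. Suppose that much improvement is available. If a single agent holds a large part of it, an ordinary proposal collects that part. Otherwise the improvement is spread over many agents, and each of them learns something about which of its candidates are worth proposing. The team has only $md$ bits to learn. Balancing these two cases gives the square root.

**Contributions.**

1. We add a persistent correction and spare proposals to the protocol of Ilin and Richtárik (Section 3). With exact corrections and $s$ spares per agent, the gain available from moving single blocks to any fixed solution falls at rate $md/K^2+1/(sK)$ at the best of $K$ rounds. This needs no assumption on the loss (Theorem 4).
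2. Under the witness bound, we prove accelerated linear convergence with inexact agents and inexact corrections (Theorem 5).
3. For nonnegative factors of bounded arity, a witness bound and exact corrections give a rate independent of the team size (Theorem 6).
4. For exact agents, an optimal solution as witness and the parameter range of Theorem 7, the optimal number of rounds is
$$\Theta\Bigl(\min\Bigl\{\frac{\kappa\Lambda}{\mu},\ \sqrt{\frac{md\,\Lambda}{\mu\log B}},\ \frac{md}{\log B}\Bigr\}\Bigr),$$
up to an additive constant. The lower bound allows unlimited computation and arbitrary messages of $B$ bits per round.
5. For agents that choose candidates by their scores, we show that neither the memory nor the witness can be dropped (Proposition 8).

### 1.1 Notation

Logarithms are natural unless a base is shown. We write $\mathbb E_\nu h$ for the mean of a function $h$ under a distribution $\nu$, and $\mathrm{KL}$ for relative entropy. A round of our protocol is called an *epoch*.

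## 2 Related work

**Verified collaboration.** The model, the merge by colors and the idea of measuring correction error only at selected candidates come from Ilin and Richtárik (2026). Li, Demidovich and Richtárik (2026) replace $\kappa$ by the fractional chromatic number, which also equals $m$ on a complete graph. They prove that no selection from a fixed set of proposals can guarantee more. We avoid that barrier by changing what the agents propose.

**Acceleration.** ProxSkip (Mishchenko et al., 2022) and accelerated coordinate descent (Nesterov, 2012) rely on smoothness and convexity. For smooth functions, acceleration survives under star convexity (Hinder et al., 2020) but fails under the Polyak–Łojasiewicz inequality alone (Yue et al., 2023). The witness bound and the block error bound play these two roles on finite domains.

**Reweighting.** The closest algorithm is that of Clarkson (1995), which samples constraints and raises the weights of violated ones. Assadi et al. (2019) use larger multipliers to save rounds. For LP-type problems these methods take a number of rounds linear in the dimension, which corresponds to our third regime, $md/\log B$. We solve no sampled subproblem. Instead we charge the growth of the weights to the decrease of the loss, and this yields the square-root regime.

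Our weight update is the Prod rule of Cesa-Bianchi et al. (2007). Loops of geometric length appear in ProxSkip and in Lei and Jordan (2017). Sequential checking of pre-generated candidates resembles speculative decoding (Leviathan et al., 2023).

**Learning in smooth games.** The witness bound is a relative of smoothness in games (Roughgarden, 2015), except that harmful deviations count as zero. No-regret players approach smoothness guarantees quickly (Syrgkanis et al., 2015; Foster et al., 2016). Those bounds scale with the range of a player's cost, which in congestion tasks grows with the number of players. Our bounds contain no such range.

**Communication lower bounds.** Babichenko et al. (2019) prove that finding a local optimum can require exponential communication. We count rounds under an error bound, by a reduction from pointer chasing (Nisan and Wigderson, 1993; Mao et al., 2024).

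## 3 Model and protocol

### 3.1 Task, corrections and merging

The team minimizes $F:\mathcal X_1\times\dots\times\mathcal X_m\to\mathbb R$ over finite sets, starting from a fixed $x^0$. Agent $b$ owns block $x_b$. Let $F^*$ be the minimum, $\Delta(x)=F(x)-F^*$ and $\Delta_0=\Delta(x^0)$. The change and the gain of a candidate $u\in\mathcal X_b$ at the *base* $x$ are
$$f_b(u;x)=F(x_{-b},u)-F(x),\qquad g_b(u;x)=\max\{0,-f_b(u;x)\}.$$

An agent adds a correction to its local objective and obtains an estimate $\widehat f_b$ of $f_b$. The estimate is *anchored*, meaning that $\widehat f_b(x_b;x)=0$. Corrections are *exact* if $\widehat f_b=f_b$. At the base $x^k$ of epoch $k$ we write
$$\widehat g_b^{\,k}(u)=\max\{0,-\widehat f_b(u;x^k)\},\qquad e_b^k(u)=|\widehat f_b(u;x^k)-f_b(u;x^k)|.$$
Thus $|\widehat g_b^{\,k}(u)-g_b(u;x^k)|\leq e_b^k(u)$.

The loss is a sum of factors $\ell_a$, each depending on a known set $N(a)$ of blocks. The blocks are colored with $\kappa$ colors so that blocks sharing a factor have different colors. This is always possible with $\kappa=m$.

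Given proposals $U_b$, the *best-color merge* installs the improving proposals of the color with the largest total gain. Gains within a color add, so the result $z$ satisfies
$$F(x)-F(z)\geq\max\Bigl\{\max_bg_b(U_b;x),\ \frac1\kappa\sum_bg_b(U_b;x)\Bigr\}.\tag{1}$$

### 3.2 Persistent corrections and spare proposals

Agent $b$ has a *prior* $\pi_b$ with full support on $\mathcal X_b$, such as the uniform distribution or the output distribution of its model. It also keeps a weight $w_b^k(u)$ for each candidate. The function $-\log w_b^k$ is its *persistent correction*. It can be evaluated from the corrections at the earlier bases, so no table is needed.

**Algorithm 1: Local search with persistent corrections**

*Input:* $x^0$; priors $\pi_b$; spare rate $s>0$; step-size function $\eta\geq0$. Set $w_b^0\equiv1$ and $p=1/(1+ms)$.

For $k=0,1,\dots$:

1. If $k\geq1$, each agent sets $w_b^k=w_b^{k-1}\cdot(1+\eta(x^k)\widehat g_b^{\,k})$. Let $\nu_b^k$ be the distribution proportional to $\pi_bw_b^k$.
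2. The coordinator draws $N$ with $\Pr[N=n]=p(1-p)^n$ for $n\geq0$, and independent uniform labels $b_1,\dots,b_N\in\{1,\dots,m\}$.
3. In parallel, each agent $b$ searches $\widehat f_b(\cdot\,;x^k)$ and returns a proposal $U_b$. For every $t$ with $b_t=b$, it also returns a *spare* $V_t$, sampled approximately from $\nu_b^k$.
4. Let $z_0$ be the best-color merge of $U_1,\dots,U_m$.
5. For $t=1,\dots,N$, obtain $z_t$ by installing $V_t$ in block $b_t$ of $z_{t-1}$ if this lowers $F$. Otherwise set $z_t=z_{t-1}$.
6. Set $x^{k+1}=z_N$.

The loss never increases. Since $\mathbb EN=ms$, an epoch uses on average $(1+s)m$ candidates and as many verifier calls. All candidates are generated in line 3, so the *pass* in line 5 never waits for an agent.

## 4 Accelerated convergence and the error floor

Let $\mathcal H_k$ be the history up to and including line 1 of epoch $k$. Our assumptions concern the agents, the task and the corrections.

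**Assumption 1 (Agent quality).** There is $q\in(0,1]$ such that, conditionally on $\mathcal H_k$:

- (a) $\mathbb E[-\widehat f_b(U_b;x^k)]\geq q\max_u\widehat g_b^{\,k}(u)$;
- (b) each spare of agent $b$ is an independent draw from a law $\widetilde\nu_b^k\geq q\nu_b^k$, and $(U_b)_b$ is independent of $N$, the labels and the spares.

Part (a) is the local contraction assumption of Ilin and Richtárik. Part (b) asks the agent to sample correctly a fraction $q$ of the time. In principle it follows from (a) by random perturbation, as in Papandreou and Yuille (2011).

**Proposition 1 (Search gives sampling).** An agent that satisfies (a) for every anchored objective can produce, with one search, a spare whose law is at least $(q/4)\nu_b^k$.

*Proof.* Write $\nu=\nu_b^k$, and assume that $|\mathcal X_b|\geq2$. For $u\neq x_b^k$ let $Z_u=\nu(u)/E_u$, with independent standard exponentials $E_u$, and let $Z_{x_b^k}=0$. Give the agent the objective $-Z_u^{2/q}$, and call its answer $U$.

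Let $u^\circ$ maximize $Z_u$, and let $R$ be the ratio of the second largest value to the largest. Part (a) gives $\Pr[U=u^\circ\mid Z]\geq q-R^{2/q}$.

For $u\neq x_b^k$ we have $\Pr[u^\circ=u]\geq\nu(u)$. Given $u^\circ=u$, the smallest of the times $1/Z_v$ and the gap to the next one are independent exponentials, and the gap has the smaller rate. Hence $R$ is stochastically at most uniform on $[0,1]$, and $\mathbb E[R^{2/q}\mid u^\circ=u]\leq q/2$. Therefore $\Pr[U=u]\geq q\nu(u)/2$. Return $U$ or $x_b^k$, each with probability $1/2$. ∎

A *witness* $\lambda=(\lambda_1,\dots,\lambda_m)$ consists of one distribution on each $\mathcal X_b$. A solution $y$ is identified with the witness made of point masses at its blocks. Define
$$G(x;\lambda)=\sum_b\mathbb E_{\lambda_b}g_b(\cdot\,;x),\qquad \mathrm{KL}(\lambda)=\sum_b\mathrm{KL}(\lambda_b\,\|\,\pi_b).$$
If the priors are uniform and $|\mathcal X_b|\leq2^d$, then $\mathrm{KL}(\lambda)\leq md\log2$ for every $\lambda$.

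**Assumption 2 (Witness bound).** There are a witness $\lambda$ and $\mu\in(0,1]$ such that $G(x;\lambda)\geq\mu\Delta(x)$ whenever $F(x)\leq F(x^0)$.

The agents do not know the witness. The assumption implies the *block error bound* of Ilin and Richtárik, $\sum_b\max_ug_b(u;x)\geq\mu\Delta(x)$, on the same set of bases.

The minimax theorem shows exactly what is added. A witness exists if and only if
$$\sum_b\max_u\ \mathbb E_{x\sim P}\bigl[g_b(u;x)/\Delta(x)\bigr]\geq\mu$$
for every distribution $P$ on the suboptimal bases in that set. The block error bound is the case of point masses. A witness therefore means that agents can still help when they are uncertain about the base. In the synthetic task of Ilin and Richtárik, their unary-dominance argument shows that the optimum is a witness with $\mu=0.43$.

**Assumption 3 (Correction accuracy).** In every epoch,
$$\mathbb E_{\lambda_b}e_b^k\leq\delta_b^*,\qquad \mathbb E[e_b^k(U_b)\mid\mathcal H_k]\leq\delta_b^U,\qquad \mathbb E_{\widetilde\nu_b^{k-1}}e_b^k\leq\delta_b^U,$$
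where the last condition applies for $k\geq1$. We write $\delta=\sum_b(\delta_b^*+\delta_b^U/q)$.

Errors thus matter only at the witness and at the candidates that agents tend to return.

### 4.1 What the weights learn and what this costs

The first lemma is the standard potential argument for multiplicative weights.

**Lemma 2 (Weight growth).** On every run, for every agent $b$, every $K\geq0$ and every distribution $\lambda_b$,
$$\sum_{k=1}^K\mathbb E_{\lambda_b}\log\bigl(1+\eta(x^k)\widehat g_b^{\,k}\bigr)\leq\mathrm{KL}(\lambda_b\|\pi_b)+\sum_{k=1}^K\eta(x^k)\,\mathbb E_{\nu_b^{k-1}}\widehat g_b^{\,k}.$$

*Proof.* Let $W_k=\mathbb E_{\pi_b}w_b^k$. Then $W_0=1$ and $W_k/W_{k-1}=1+\eta(x^k)\mathbb E_{\nu_b^{k-1}}\widehat g_b^{\,k}$. So $\log W_K$ is at most the sum on the right. Jensen's inequality gives $\log W_K\geq\mathbb E_{\lambda_b}\log w_b^K-\mathrm{KL}(\lambda_b\|\pi_b)$. ∎

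Summed over agents, the right side counts the gains of $m$ candidates that may all conflict with each other. The pass lets us pay for this sum with actual progress. Define
$$Y_{k+1}=\sum_b\mathbb E_{\widetilde\nu_b^k}\,g_b(\cdot\,;x^{k+1}).$$

**Lemma 3 (The pass pays for the weights).** Under Assumption 1(b), every function $\psi\geq0$ of the base satisfies
$$\mathbb E[\psi(x^{k+1})Y_{k+1}\mid\mathcal H_k]=\frac1s\,\mathbb E\Bigl[\sum_{t=1}^N\psi(z_{t-1})\bigl(F(z_{t-1})-F(z_t)\bigr)\Bigm|\mathcal H_k\Bigr].$$

*Proof.* Condition on $\mathcal H_k$. Extend the labels and spares to an infinite independent sequence. This defines $z_n$ for all $n\geq0$, independently of $N$. Put
$$a_n=\mathbb E\bigl[\psi(z_n)(F(z_n)-F(z_{n+1}))\bigr].$$
The pair $(b_{n+1},V_{n+1})$ is independent of $z_n$, so
$$ma_n=\mathbb E\Bigl[\psi(z_n)\sum_b\mathbb E_{\widetilde\nu_b^k}\,g_b(\cdot\,;z_n)\Bigr].$$
The left side of the lemma is therefore $\sum_np(1-p)^nma_n$. The right side is $s^{-1}\sum_n(1-p)^{n+1}a_n$. They agree because $mp=(1-p)/s$. ∎

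For $0<\varepsilon<\Delta_0$, define
$$\tau=\min\{k:\Delta(x^k)\leq\varepsilon\},\qquad \Lambda=1+\log(\Delta_0/\varepsilon).$$
Consider all updates $z\to z'$ in a run, both merges and spares. Their relative decreases satisfy
$$\sum_{z\to z':\ \Delta(z)>\varepsilon}\frac{\Delta(z)-\Delta(z')}{\Delta(z)}\leq\Lambda.\tag{2}$$
Indeed, a term with $\Delta(z')>\varepsilon$ is at most $\log(\Delta(z)/\Delta(z'))$. At most one other term occurs, and it is at most one.

Apply Lemma 3 with $\psi=1$ and with $\psi=\mathbf 1[\Delta>\varepsilon]/\Delta$, and sum over epochs. This gives
$$\mathbb E\sum_{k\geq1}Y_k\leq\frac{\Delta_0}s,\qquad \mathbb E\sum_{1\leq k<\tau}\frac{Y_k}{\Delta(x^k)}\leq\frac\Lambda s.\tag{3}$$
Neither bound contains $m$ or $\kappa$.

### 4.2 The rates

**Theorem 4 (Acceleration for every loss).** Suppose that Assumption 1 holds and corrections are exact. Fix $K\geq1$ and a positive $\bar\Delta\geq\Delta_0$, and use the constant step size $\eta=qK/\bar\Delta$. Then, for every $I\geq0$,
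$$\Bigl(\mathbb E\sup_{\mathrm{KL}(\lambda)\leq I}\frac1K\sum_{k=1}^K\sqrt{G(x^k;\lambda)}\Bigr)^2\leq\frac{2\bar\Delta}q\Bigl(\frac I{K^2}+\frac1{sK}\Bigr).$$

*Proof.* Let $\gamma_k=\max_{b,u}g_b(u;x^k)$. By (1) and Assumption 1(a), epoch $k$ lowers the loss by at least $q\gamma_k$ in conditional expectation. Hence $\mathbb E\sum_k\gamma_k\leq\bar\Delta/q$.

Use $\log(1+t)\geq t/(1+t)$ and $\nu_b^k\leq\widetilde\nu_b^k/q$ in Lemma 2, and sum over agents. For all $\lambda$ with $\mathrm{KL}(\lambda)\leq I$,
$$\sum_{k=1}^K\frac{\eta\,G(x^k;\lambda)}{1+\eta\gamma_k}\leq I+\frac\eta q\sum_{k=1}^KY_k.$$
The Cauchy–Schwarz inequality gives
$$\sum_{k=1}^K\sqrt{\eta\,G(x^k;\lambda)}\leq\Bigl(I+\frac\eta q\sum_{k=1}^KY_k\Bigr)^{1/2}\Bigl(K+\eta\sum_{k=1}^K\gamma_k\Bigr)^{1/2}.$$
The right side does not depend on $\lambda$. By Cauchy–Schwarz again and (3), its mean is at most $\sqrt{(I+K/s)\cdot2K}$. Divide by $K\sqrt\eta$ and square. ∎

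For comparison, the argument of Ilin and Richtárik bounds the larger quantity $\sum_b\max_ug_b(u;x^k)$, at rate $\kappa\Delta_0/(qK)$.

**Theorem 5 (Accelerated convergence with an error floor).** Suppose that Assumptions 1–3 hold, and let $I\geq\mathrm{KL}(\lambda)$ be positive. Let $0<\varepsilon<\Delta_0$ with $\varepsilon\geq4\delta/\mu$. Use $\eta(x)=A/\Delta(x)$ with $A=\sqrt{2qI/(\mu\Lambda)}$, and $\eta=0$ at optimal solutions. Then
$$\boxed{\ \mathbb E\tau\leq1+6\sqrt{\frac{I\Lambda}{\mu q}}+\frac{4\Lambda}{\mu qs}\ }$$

*Proof idea.* Epochs with one large gain are few because the gap is finite. All other epochs raise the weight of the witness, which Lemma 2 limits.

*Proof.* For now let $A>0$ and $\theta>0$ be arbitrary. Fix $K$ and consider the epochs $1\leq k\leq\min\{K,\tau-1\}$. Put
$$\gamma_k=\max_b\bigl(q\max_u\widehat g_b^{\,k}(u)-\delta_b^U\bigr).$$
Call epoch $k$ *steep* if $\gamma_k>q\theta\Delta(x^k)$, and *flat* otherwise. Let $n_1$ and $n_0$ be the expected numbers of steep and flat epochs.

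*Steep epochs.* By (1) and Assumptions 1(a) and 3, the merge gains at least $\gamma_k$ in conditional expectation. So (2) gives
$$n_1\leq\frac\Lambda{q\theta}.\tag{4}$$

*Flat epochs.* Write $\Delta=\Delta(x^k)$. Every candidate satisfies $\widehat g_b^{\,k}\leq\theta\Delta+\delta_b^U/q$. Hence $\min\{\widehat g_b^{\,k},\theta\Delta\}\geq\widehat g_b^{\,k}-\delta_b^U/q$. By concavity, $\log(1+At)\geq t\log(1+A\theta)/\theta$ for $0\leq t\leq\theta$. Assumptions 2 and 3 therefore give
$$\sum_b\mathbb E_{\lambda_b}\log\Bigl(1+\frac{A\widehat g_b^{\,k}}\Delta\Bigr)\geq\frac{\log(1+A\theta)}\theta\cdot\frac{G(x^k;\lambda)-\delta}\Delta\geq\frac{\log(1+A\theta)}\theta\Bigl(\mu-\frac\delta\varepsilon\Bigr).$$
In steep epochs the left side is nonnegative.

*Combining the bounds.* In every epoch, Assumptions 1(b) and 3 give $\sum_b\mathbb E_{\nu_b^{k-1}}\widehat g_b^{\,k}\leq Y_k/q+\delta$. Sum Lemma 2 over agents, take expectations and use (3):
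$$\frac{\log(1+A\theta)}\theta\Bigl(\mu-\frac\delta\varepsilon\Bigr)n_0\leq I+\frac{A\Lambda}{qs}+\frac{A\delta}\varepsilon(n_0+n_1).\tag{5}$$

Now take $\theta=1/A$. Since $\delta/\varepsilon\leq\mu/4$ and $\frac34\log2>\frac12$, inequality (5) yields
$$n_0\leq\frac{4I}{A\mu}+\frac{4\Lambda}{\mu qs}+n_1.$$
Using (4) and letting $K\to\infty$, we obtain
$$\mathbb E\tau\leq1+\frac{4I}{A\mu}+\frac{2A\Lambda}q+\frac{4\Lambda}{\mu qs}.$$
For the stated $A$, the two middle terms add up to $4\sqrt2\sqrt{I\Lambda/(\mu q)}$. ∎

**What this means.** The number of colors has disappeared. With $s=1$, which doubles the expected work per epoch, a fully coupled task with $d$-bit blocks needs $O(\sqrt{md\Lambda/\mu}+\Lambda/\mu)$ epochs for constant $q$. The earlier bound is $O(m\Lambda/\mu)$. A prior that favors the witness lowers the count further. The floor $4\delta/\mu$ has the form found by Ilin and Richtárik, with errors now also measured on spares.

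The earlier guarantee is retained as well. With exact corrections, (1) shows that each epoch removes an expected fraction $\mu q/\kappa$ of the gap. For any step size, (2) then gives
$$\mathbb E\tau\leq\frac{\kappa\Lambda}{\mu q}.\tag{6}$$

**Unknown optimal value.** The step size in Theorem 5 is of Polyak type and uses $F^*$. With exact corrections, a bound $\bar\Delta\geq\Delta_0$ suffices instead. Run Theorem 4 with $K\geq\max\{6\sqrt{I/(\mu q)},\,36/(\mu qs)\}$. Assumption 2 and monotonicity give $\mathbb E\sqrt{\Delta(x^K)}\leq\sqrt{\bar\Delta}/3$. So $\Delta(x^K)\leq\bar\Delta/2$ with probability at least $1/2$. Restart $\lceil\log_2(j/\zeta)\rceil$ times before each halving of $\bar\Delta$. Then $j$ halvings succeed with probability at least $1-\zeta$.

## 5 A rate independent of the team size

Many losses add up nonnegative penalties, each involving a few agents. Collisions between routes are an example. The dependency graph may still be complete, but the total loss now limits the sum of all agents' gains. We use this to remove $m$ from the rate.

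Assume that $\ell_a\geq0$ and $|N(a)|\leq r$ for every factor. The *share* of agent $b$ is $c_b(x)=\sum_{a:\,b\in N(a)}\ell_a(x)$, and we assume that the verifier reports it. Then
$$g_b(u;x)\leq c_b(x),\qquad \sum_bc_b(x)\leq rF(x).$$

We also allow a known target level $\bar F\geq0$ in place of $F^*$. The witness bound becomes
$$G(x;\lambda)\geq\mu\,(F(x)-\bar F)\quad\text{whenever }F(x)\leq F(x^0),\tag{7}$$
with $\mu\in(0,1]$. This permits single-block traps below the target level.

**Algorithm 2: Step sizes from shares**

Work in stages. A stage starts at a solution $x$ with loss $\Phi$ and excess $\Gamma=\Phi-\bar F>\varepsilon$. It ends at the first base whose excess is at most $\Gamma/2$. Set
$$\sigma=\frac{\mu\Gamma}{4r\Phi},\qquad \widetilde g_b(u;z)=\max\{0,\ g_b(u;z)-\sigma c_b(z)\}.$$
Within the stage, run Algorithm 1 from unit weights with three changes.

1. Omit the proposals $U_b$, so that $z_0=x^k$.
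2. Accept a spare exactly when its value of $\widetilde g_b$ is positive.
3. Each agent keeps a scale $\beta_b$, initially $2c_b(x)$. If $c_b(x^k)>\beta_b$, it sets $\beta_b=2c_b(x^k)$ and resets its weights to one. Otherwise it multiplies them by $1+\widetilde g_b(\cdot\,;x^k)/\beta_b$, with $0/0=0$.

Margins relative to a player's own cost are familiar from congestion games (Chien and Sinclair, 2011). Here the margin prevents loss from moving between agents without being reduced.

**Theorem 6 (No dependence on the team size).** Suppose that the factors are nonnegative with arity at most $r$, corrections are exact, and Assumption 1(b) and (7) hold. Let $d\geq1$ satisfy $\mathrm{KL}(\lambda_b\|\pi_b)\leq d$ for all $b$, and let $0<\varepsilon<\Gamma_0=F(x^0)-\bar F$. Then Algorithm 2 reaches $F\leq\bar F+\varepsilon$ within an expected number of epochs at most
$$\Bigl(\frac{121\,r^2d}{\mu^2}+\frac8{\mu qs}\Bigr)\Bigl(\log_2\frac{2\Gamma_0}\varepsilon+\frac{2\bar F}\varepsilon\Bigr).$$

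*Proof.* Consider one stage. Number its epochs from zero and let $\tau'$ be its length. Fix $K$, put $K'=\min\{K,\tau'-1\}$, and let $\bar c_b=\max_{0\leq k\leq K'}c_b(x^k)$. Write $\widetilde g_b^{\,k}=\widetilde g_b(\cdot\,;x^k)$.

*The shares move little.* Suppose that a spare of agent $b$ changes $z$ to $z'$. Only factors containing $b$ change. Because factors are nonnegative, their increases add up to at most
$$c_b(z')\leq c_b(z)\leq\frac{F(z)-F(z')}\sigma.$$
Each factor belongs to at most $r$ shares, and the loss falls by less than $\Gamma/2$ up to $x^{K'}$. Hence
$$\sum_b\bar c_b\leq r\Phi+\frac{r\Gamma}{2\sigma}\leq\frac{3r^2\Phi}\mu.\tag{8}$$

*Each agent learns at its own scale.* Fix $b$ and a period during which its scale equals $\beta$. In the epochs that update the weights, $\widetilde g_b^{\,k}\leq\beta$. Apply Lemma 2 to $\widetilde g_b^{\,k}$ with step size $1/\beta$, and use $t\leq2\log(1+t)$ on $[0,1]$. Over these epochs,
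$$\sum_k\mathbb E_{\lambda_b}\widetilde g_b^{\,k}\leq2\beta d+2\sum_k\mathbb E_{\nu_b^{k-1}}\widetilde g_b^{\,k}.$$
This is trivial if $\beta=0$. The reset that opens the period adds at most $\beta/2$ to the left side. Scales at least double at each reset, so they sum to at most $4\bar c_b$. Therefore
$$\sum_{k=1}^{K'}\mathbb E_{\lambda_b}\widetilde g_b^{\,k}\leq10\,d\,\bar c_b+\frac2q\sum_{k=1}^{K'}\mathbb E_{\widetilde\nu_b^{k-1}}\widetilde g_b^{\,k}.\tag{9}$$

*The stage is short.* For $k\leq K'$, condition (7) gives
$$\sum_b\mathbb E_{\lambda_b}\widetilde g_b^{\,k}\geq\frac{\mu\Gamma}2-\sigma r\Phi=\frac{\mu\Gamma}4.$$
Each step of the pass lowers the loss by at least the value of $\widetilde g_b$ at its spare. The proof of Lemma 3 therefore applies to $\widetilde g_b$, with "$\leq$" in place of equality. Since the loss can fall by at most $\Phi$,
$$\mathbb E\sum_{k=1}^{K'}\sum_b\mathbb E_{\widetilde\nu_b^{k-1}}\widetilde g_b^{\,k}\leq\frac\Phi s.$$

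Sum (9) over agents, insert (8), take expectations and let $K\to\infty$:
$$\frac{\mu\Gamma}4\,\mathbb E[\tau'-1]\leq\frac{30\,r^2d\,\Phi}\mu+\frac{2\Phi}{qs}.$$
As $\Phi/\Gamma=1+\bar F/\Gamma\geq1$, this gives
$$\mathbb E\tau'\leq\Bigl(\frac{121\,r^2d}{\mu^2}+\frac8{\mu qs}\Bigr)\Bigl(1+\frac{\bar F}\Gamma\Bigr).$$

The excess at least halves between stages and exceeds $\varepsilon$ at the start of each. So there are at most $\log_2(2\Gamma_0/\varepsilon)$ stages, and their values of $1/\Gamma$ sum to at most $2/\varepsilon$. ∎

**Example: routing with congestion.** Let each candidate be a set of resources, such as the cell–time pairs of a route. Let $n_e(x)$ count the agents that use resource $e$, and let
$$F(x)=\sum_bL_b(x_b)+\sum_en_e(x)^2,\qquad L_b\geq0.$$
Since $\sum_en_e^2=\sum_b|x_b|+2\sum_{b<b'}|x_b\cap x_{b'}|$, we have $r=2$.

Let $y$ be optimal, with loads $n_e^*$. The usual smoothness calculation gives
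$$G(x;y)\geq\sum_b\bigl(L_b(x_b)-L_b(y_b)\bigr)+\sum_e\bigl[n_e(2n_e-1)-n_e^*(2n_e+1)\bigr].$$
The bracket exceeds $n_e^2-3(n_e^*)^2$ by $(n_e-n_e^*)(n_e-n_e^*-1)+2n_e^*(n_e^*-1)$, which is nonnegative for integers. Hence (7) holds on every instance with $\mu=1$ and any $\bar F\geq3F^*$.

Given such a level $\bar F>0$ and $\xi\in(0,1]$, a team of any size with $d$-bit routes and $q=s=1$ reaches loss $(1+\xi)\bar F$ in $O(d\,[\log(F(x^0)/\bar F)+1/\xi])$ expected epochs.

## 6 Optimality and limits

### 6.1 The optimal number of rounds

We now compare Algorithm 1 with all protocols. Let $F(x)=\sum_bL_b(x_b)+\Psi(x)$, where only agent $b$ knows its local objective $L_b$. The coupling $\Psi$, the coloring, $x^0$, the values $L_b(x_b^0)$ and $F^*$ are public. Computation is unlimited and randomness is shared.

In each round the agents write simultaneously on a public board. They write at most $B$ bits in total, in a format determined by the public information. A candidate $u$ takes $d$ bits, and writing it also publishes $L_b(u)$ for free. The output is determined by the board and the shared randomness.

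Consider all tasks with $m$ agents, $|\mathcal X_b|\leq2^d$ and at most $\kappa$ colors, in which an optimal solution is a witness with constant $\mu$. Let $K^*$ be the least number of rounds in which some protocol reaches gap $\varepsilon=e^{1-\Lambda}\Delta_0$ with probability at least $2/3$ on each of them.

**Theorem 7 (Optimal round complexity).** Let $4\leq\kappa\leq m$, $0<\mu\leq1/2$ and $\Lambda\geq4$, and put $J=\Lambda/\mu$. Suppose that the integers $B$ and $d$ satisfy $B\geq(mdJ)^8$ and $d\geq9\log_2B$. Then, for absolute constants $c,C>0$,
$$\boxed{\ cM-C\leq K^*\leq CM,\qquad M=\min\Bigl\{\kappa J,\ \sqrt{\frac{mdJ}{\log B}},\ \frac{md}{\log B}\Bigr\}\ }$$
Algorithm 1 attains the upper bound.

The lower bound uses the following published result.

**Pointer chasing** (Mao et al., 2024, Corollary 1.3). Alice and Bob hold functions $\varphi_{\rm odd}$ and $\varphi_{\rm even}$ from $\{1,\dots,n\}$ to itself. Let $v_0=1$. Let $v_t=\varphi_{\rm odd}(v_{t-1})$ for odd $t$, and $v_t=\varphi_{\rm even}(v_{t-1})$ for even $t$. Any randomized protocol with $j-1$ alternating messages, Alice speaking first, that computes the parity of $v_j$ with error at most $1/3$ communicates $\Omega(n/j+j)$ bits.

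*Proof of the upper bound.* In this model agents can search and sample exactly, so $q=1$ and $\delta=0$. Everyone can simulate the coordinator from the board. Use uniform priors, $I=md\log2$, $s=\sqrt B$ and $\eta=A/\Delta$ with $A=sI/\Lambda$. The right side of (5) then equals $2I$. We obtain three bounds.

- By (6), $\mathbb E\tau\leq\kappa J$.
- Take $\theta=\sqrt{\mu\Lambda\log B/I}$. Then $A\theta\geq s/\sqrt J\geq B^{1/4}$. So (4) and (5) give $\mathbb E\tau\leq1+9\sqrt{IJ/\log B}$.
- The witness is a solution $y$, so in every epoch before $\tau$ we have $\sum_b\log(1+\eta g_b(y_b;x^k))\geq\log(1+A\mu)$. Here $A\mu\geq s/J\geq B^{1/4}$. Lemma 2 and (3) give $\mathbb E\tau\leq1+8I/\log B$.

Run for four times the smallest of these bounds, rounded up. The target is missed with probability at most $1/4$. The run has at most $5mJ$ epochs and writes at most $10m^2dJ\sqrt B\leq B/12$ bits in expectation. It therefore exceeds the budget with probability at most $1/12$. ∎

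*Proof of the lower bound.* We store a pointer path in the blocks, with $W$ copies of each step. The copies make $\mu$ large without revealing the path any sooner.

*Parameters.* Put $n=2B^4$ and $h=\lfloor d/(9\log_2B)\rfloor\geq1$, and let
$$M'=\min\{\kappa J,\sqrt{mhJ},mh\},\qquad W=\max\{1,\lfloor M'/(4J)\rfloor\},\qquad T=\lfloor M'/16\rfloor.$$
Then $M'=\Omega(M)$ and
$$4W\leq\kappa,\qquad T\leq WJ/2,\qquad WT\leq mh/16.\tag{10}$$
Since $M\leq B$, we may assume that $T$ and $B$ exceed a large absolute constant.

*Blocks.* Split the steps $1,\dots,T$ into layers. Layer $i$ contains the steps in $(T_{i-1},T_i]$, where $T_i=\min\{2hi,T\}$. Each layer has $W$ *odd* and $W$ *even* agents. By (10), this uses at most $2W+WT/h\leq m$ agents. Any remaining agents have a single candidate.

The block of an odd agent has one slot for each odd step of its layer, and similarly for even agents. A slot is empty or holds a pair $(a,a')\in\{1,\dots,n\}^2$. A block thus has at most $(n^2+1)^h\leq2^d$ values. For an odd agent, set $L_b=0$ if all its pairs satisfy $a'=\varphi_{\rm odd}(a)$, and $L_b=2$ otherwise. Even agents use $\varphi_{\rm even}$.

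*Coupling.* Read a chain of pairs from each layer as follows. For its first step, take a filled slot. For each later step, take a slot whose pair begins where the preceding pair ends. Always choose the lowest-numbered eligible agent, and stop if there is none.

Let $P_i$ be the number of pairs taken in layer $i$. Call the chain *complete* if $P_i=T_i-T_{i-1}$. Set $Z_i=1$ if $P_i>0$ and the chain does not begin at the end of a complete chain of layer $i-1$. For $i=1$ the required beginning is $1$. Set $Z_i=0$ otherwise. With $\omega=1-\mu/W$, define
$$\Psi(x)=\sum_i\bigl(2Z_i+\omega^{T_{i-1}+P_i}-\omega^{T_i}\bigr).$$

This function is public. Each term involves at most two consecutive layers, so $4W\leq\kappa$ colors suffice. Let $x^0$ have all slots empty, and let $y$ hold $(v_{t-1},v_t)$ in every slot for step $t$. Then $F(y)=0=F^*$ and $\Delta_0=1-\omega^T$.

*The witness bound.* Suppose that $F(x)\leq F(x^0)<1$. Then all $L_b$ and $Z_i$ vanish. The chains therefore join into the first $P=\sum_iP_i$ steps of the true path, and $F(x)=\omega^P-\omega^T$.

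Suppose that $P<T$, and let $b$ be one of the $W$ agents with a slot for step $P+1$. Replace $x_b$ by $y_b$. Every step up to $P+1$ in this layer now has a slot holding its true pair. The first pair taken in the layer is either unchanged or comes from $y_b$, and all pairs still obey the pointer functions. So the chain follows the true path at least through step $P+1$. Later layers have empty chains, so no penalty appears.

Each of these $W$ agents thus gains at least $(1-\omega)\omega^P\geq\mu\Delta(x)/W$. Hence $G(x;y)\geq\mu\Delta(x)$.

*Accurate solutions reveal the path.* We have $\omega\geq e^{-2\mu/W}$, because $\mu/W\leq1/2$. If $P\leq T/2$, then (10) and $\Lambda\geq4$ give
$$\frac{\omega^P-\omega^T}{1-\omega^T}\geq\frac{\omega^{T/2}}{1+\omega^{T/2}}\geq\frac12e^{-\Lambda/2}>e^{1-\Lambda}.\tag{11}$$
A solution with gap at most $\varepsilon$ therefore reveals $v_j$, where $j=\lfloor T/2\rfloor$.

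*Reduction.* Suppose that a protocol succeeds in $K\leq j-2$ rounds. Bob simulates the even agents and Alice all the others. They alternate, starting with Alice. Message $t$ carries the sender's part of rounds $t-1$ and $t$, omitting rounds $0$ and $K+1$. The sender can compute this part from the messages already received.

Each published value of $L_b$ costs one extra bit. After $K+1\leq j-1$ messages and $O(KB)=O(B^2)$ bits, they know $v_j$ with probability at least $2/3$. Pointer chasing requires $\Omega(n/j)=\Omega(B^3)$ bits, a contradiction. Hence $K^*\geq j-1\geq cM-C$. ∎

**What this means.** In this model, the rate $\kappa J$ of Ilin and Richtárik can be improved by an unbounded factor exactly when $md/\log B=o(\kappa^2J)$. For larger blocks it is optimal, even on tasks with a witness. In the square-root regime, Theorem 5 with one spare per agent is within a factor $O(\sqrt{\log B})$ of every protocol.

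### 6.2 Both ingredients are needed

The witness bound is stronger than the block error bound, so one may ask whether it alone explains the speedup. We show that it does not, and that memory alone is not enough either.

Consider protocols with exact corrections in which each base is assembled from $x^0$ and previously returned candidates. Call a candidate *new* if it is not part of $x^0$ and has not been returned before. A protocol is *score-based* if, given the past, each answer in epoch $k$ is equally likely to be either of two new candidates whose values of $f_b$ agree at all of $x^0,\dots,x^k$. It is *memoryless* if agreement at $x^k$ already suffices. Best response with random tie-breaking is memoryless, whatever merge rule is used.

**Proposition 8 (Memory and witness).** Let $m\geq2$, $0<\mu\leq1/2$, $\Lambda\geq4$ and $T=\lfloor(m-1)\Lambda/(2\mu)\rfloor$. Consider protocols that return at most $n\geq1$ candidates in total. There are two tasks with $O(\log(nT))$ bits per block, on which the following protocols need more than $T/2$ epochs to reach gap $e^{1-\Lambda}\Delta_0$, with probability at least $1/2$:

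- (a) every memoryless protocol, on a task with witness constant $\mu$;
- (b) every score-based protocol, on a task with block error bound $\mu$.

*Proof.* Put $S=8n$. Each block has $S$ candidates of each *level* $1,\dots,T$, and $S^2T$ *blanks* with no level. In task (a), each block also has one *joker*, which has every level. Start from blanks.

Let $P(x)$ be the largest $t$ such that some block has level $t$ and either $t=1$ or another block has level $t-1$. Put $P(x)=0$ if there is no such $t$. Define $F=\omega^P-\omega^T$ with $\omega=1-\mu/(m-1)$.

If $P(x)<T$, at least $m-1$ agents can each raise $P$ by switching to level $P(x)+1$ or to the joker. This gives the block error bound in (b), and shows that the jokers form a witness in (a).

Call an answer in epoch $k<T$ *lucky* if it is a joker or has level at least $k+2$. Until a lucky answer occurs, each base $x^j$ has no joker and only levels up to $j$. Candidates of level at least $k+2$ have then tied with the blanks at every base so far. In (a), the joker ties at $x^k$ with all candidates of level $t+1$, where $t$ is the highest level in the other blocks, or zero if they are all blank.

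Each answer is therefore lucky with conditional probability at most
$$\frac{ST}{S^2T-n-1}+\frac1{S-n}\leq\frac4S.$$
With probability at least $1/2$ no answer is lucky, and then $P(x^k)\leq k$. Inequality (11), with $W=m-1$, completes the proof. ∎

On task (a), Theorem 5 with $s=1$ gives $O(\sqrt{m\Lambda\log(nT)/\mu}+\Lambda/\mu)$ expected epochs, against $\Omega(m\Lambda/\mu)$ without memory.

## 7 Conclusions and limitations

Persistent corrections accelerate discrete collaboration on tasks with a witness. Improvements that cannot be merged still tell each agent which candidates are useful across many bases, and a verified pass over spares turns that information into progress. In the setting of Theorem 7, no protocol does better by more than constants. For nonnegative penalties of bounded arity, the same mechanism gives a rate that does not degrade as the team grows.

**Limitations.** We count rounds of agent work. The pass makes $ms$ verifier calls in sequence on average, so the method saves time when verification is much cheaper than generation. The persistent correction grows by one base per epoch, and sampling from it may be computationally hard.

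We have not tested whether LLM agents satisfy Assumption 1(b), or whether the routing instances of Ilin and Richtárik have a good witness. The lower bound uses factors that involve many blocks. We do not know whether the dependence on $d$ and $\mu$ in Theorem 6 is optimal.
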